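\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}
\makeatletter
\renewcommand{\fnum@algorithm}{\fname@algorithm}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\DDD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\error}{\mathrm{error}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\conj}{\mathrm{CONJ}}
\newcommand{\disj}{\mathrm{DISJ}}
\newcommand{\ckgon}{\textup{\texttt{CONVEX-k-GON}}}
\newcommand{\kuniongon}{\textup{\texttt{k-UNION-GON}}}
\newcommand{\WC}{\textup{\texttt{WeightedCover}}}

\begin{document}

\title{A Simple Proof that Unions of Polygons are Privately Learnable}
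\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaplan, Mansour, Matias, and Stemmer showed that unions of polygons with $k$ edges in total, over a $d\times d$ grid, can be learned efficiently and with differential privacy from $\tilde O\left(\frac{1}{\alpha\eps}k\log d\right)$ examples. We give a short and elementary proof of their theorem, with a slightly better bound. Accuracy follows from one telescoping product, and privacy follows from one induction.
\end{abstract}

\section{Introduction}

A classifier trained on personal data may reveal that data. {\em Private learning}, introduced by Kasiviswanathan et al.~\cite{KLNRS}, guards against this by requiring the learner to satisfy the following condition.

\begin{definition}[\cite{DMNS}]
Two samples are {\em neighbors} if one results from the other by replacing a single example. A randomized algorithm $\AAA$ is {\em $(\eps,\delta)$-differentially private} if all neighbors $S,S'$ and all sets $F$ of outputs satisfy
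$$\Pr[\AAA(S)\in F]\le e^{\eps}\cdot\Pr[\AAA(S')\in F]+\delta.$$
\end{definition}

Any finite class $C$ can be learned privately with a sample of size proportional to $\log|C|$, but the generic learner enumerates $C$~\cite{KLNRS}. The difficulty is to achieve such a sample size in polynomial time. Kaplan, Mansour, Matias, and Stemmer~\cite{KMMS} achieved it, up to logarithmic factors, for unions of polygons in the plane. In this work we reprove their result using a simpler learner and a simpler analysis.

\subsection{The Greedy Learner and Existing Techniques}

Suppose that the target is a union of $k$ sets from a family $H$, say triangles. Whatever has been covered so far, one of these $k$ sets covers a $1/k$ fraction of the remaining positive examples and no negative example. The classical greedy learner~\cite{Haussler} repeatedly adds such a set to its hypothesis. To make it private, one would like to choose each set with the exponential mechanism~\cite{MT}. Composition theorems would then cost an extra factor of about $\sqrt k$ in the sample size. Gupta et al.~\cite{GLMRT} discovered that for set cover this cost can be avoided, because an element has no further influence once it is covered.

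In learning, however, each step has two goals: to cover positive examples and to avoid negative ones. Kaplan et al.\footnote{We refer to the arXiv version of~\cite{KMMS}, and translate its description from intersections to unions.} score a set by the minimum of two terms, one for each goal. The first term involves the number of uncovered examples, which they estimate in every iteration using Laplace noise. Their privacy proof therefore aligns the noise vectors of two executions, treats the two labels separately, and divides the outputs into good and bad ones using a tail bound from~\cite{GLMRT}. Their accuracy proof controls the noise and the selection error in each iteration, and then applies VC theory. Finally, their halfplanes range over a continuum, which requires a lower bound on the areas of the cells in a line arrangement.

We are not aware of a simpler proof in later work. Ghazi et al.~\cite{GKKMS} give a very short privacy analysis of the repeated exponential mechanism, assuming that an added example never lowers a score and contributes a bounded total to the selected scores. Negative examples violate the first assumption, and shifting the scores to restore it violates the second. Cohen and Lyu~\cite{CL} develop a general framework for this kind of privacy accounting, which leaves open the choice of score. The decision list learner of Bun and Fang~\cite{BF} needs no Laplace noise, but its sample bound is at least linear in $|H|$. The learner of Karni and Tsfadia~\cite{KT} for Boolean compositions has a sample bound that is polynomially worse in $k$, and need not be efficient.

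\subsection{Our Results}

Let $\kuniongon$ be the class of unions of simple polygons (boundary included, not necessarily convex) having at most $k$ edges altogether, and let $X_d=\{0,1,\dots,d\}$. We prove the following.

\begin{theorem}\label{thm:main}
Over the domain $X_d^2$, the class $\kuniongon$ has an efficient $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner whose sample complexity is
\begin{equation}\label{eq:bound}
O\left(\frac{\log(1/\delta)}{\alpha\eps}\left(k\log\frac1\alpha\,\log d+\log\frac1\beta\right)\right).
\end{equation}
\end{theorem}

This implies the main theorem of~\cite{KMMS} (Theorem~5.1 there), in which the bound is
$$O\left(\frac{k}{\alpha\eps}\log\frac1\alpha\,\log\frac1\delta\,\log\left(\frac{dk}{\beta}\log\frac1\alpha\right)\right).$$
As in that paper, the hypothesis is a union of $O(k\log\frac1\alpha)$ intersections of three halfplanes. We also recover their results for conjunctions, disjunctions, and convex polygons.

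The main change is in the score. Let $\FN(U)$ and $\FP(U)$ count the false negatives and false positives of a hypothesis $U$ on the sample. In iteration $j$ out of $m$, consider the cost
$$(1-1/k)^{m-j}\cdot\FN(U)+\FP(U).$$
The classical greedy step multiplies $\FN$ by at most $1-1/k$ and leaves $\FP$ unchanged. This offsets the growth of the coefficient, so the cost never has to increase. The initial cost is a small fraction of the sample size, and the final cost is the number of mistakes. This time-varying objective is the {\em distorted greedy} idea of Feldman~\cite{Feldman} and Harshaw et al.~\cite{HFWK}, from non-private submodular maximization. Our observation is that it removes most of the work from the private analysis:

\begin{itemize}[itemsep=1pt]
\item {\bf Accuracy.} The probability of an output is bounded by a telescoping product. Averaging this bound over the sample gives the PAC guarantee directly, with no per-iteration failure events and no VC theory.
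\item {\bf Privacy.} The coefficients do not depend on the data, so there is no count to estimate and no Laplace noise. An example of either label only changes the odds that it is covered next. One induction then replaces the noise alignment, the case analysis, and the tail bound.
\end{itemize}

For the geometry we keep two ideas of~\cite{KMMS}: triangulating the target, and grouping halfplanes by their behavior on the sample. We apply them to a fixed finite family of integer halfplanes. Thus no area bound is needed, and the generic analysis applies as it stands. Apart from elementary inequalities, the only outside fact in the proof is that simple polygons can be triangulated.

\section{Preliminaries}

We identify a concept over a domain $X$ with the set of points that it labels 1. A sample is a sequence of examples $(x,\sigma)\in X\times\{0,1\}$, and examples are always counted with multiplicity. For a given sample and a set $U\subseteq X$, we write $\FN(U)$ for the number of positive examples outside $U$, and $\FP(U)$ for the number of negative examples inside $U$. Throughout, $k,d\ge2$, $0<\eps\le1$, and $0<\alpha,\beta,\delta\le1/2$.

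\begin{definition}[PAC Learner~\cite{Valiant}]
Write $\error_\DDD(c,U)=\Pr_{x\sim\DDD}[x\in c\triangle U]$. An algorithm is an {\em $(\alpha,\beta)$-PAC learner} for a class $C$, with sample complexity $n$, if the following holds for all $c\in C$ and all distributions $\DDD$ on $X$. Given $n$ independent points from $\DDD$ labeled by $c$, it returns a set $U$ with $\error_\DDD(c,U)\le\alpha$, except with probability at most $\beta$ over the sample and its own coins.
\end{definition}

A learner is {\em efficient} if its running time is polynomial in $k$, $1/\alpha$, $1/\eps$, $\log(1/\beta)$, $\log(1/\delta)$, and the bit length of an example. For the grid $X_d^2$ this length is $O(\log d)$.

A {\em family} $H$ is a finite nonempty indexed collection of subsets of $X$. Different indices may describe the same set, and they then count as different members. We write $H^{\vee k}$ for the class of all unions of $k$ members of $H$, with repetitions allowed.

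\section{A Generic Construction via Distorted Greedy}\label{sec:generic}

In this section we learn $H^{\vee k}$ for an arbitrary family $H$, using algorithm $\WC$. Each iteration is an instance of the exponential mechanism~\cite{MT}, where the weight of a hypothesis is roughly $\exp(-\gamma\cdot\text{cost})$ for the cost described above.

\begin{algorithm}[ht]
\caption{\bf\texttt{WeightedCover}}
{\bf Settings:} A family $H$ and parameters $k,\alpha,\eps,\delta$.

\smallskip
{\bf Input:} A labeled sample $S$.

\begin{enumerate}[leftmargin=15pt,itemsep=1pt]
\item Set $m=\lceil k\ln(4/\alpha)\rceil$ and $\gamma=1/\lceil(6+3\ln(1/\delta))/\eps\rceil$. For $0\le j\le m$ and $U\subseteq X$, denote
$$\gamma_j=(1-1/k)^{m-j}\,\gamma\qquad\text{and}\qquad W_j(U)=(1+\gamma_j)^{-\FN(U)}\,(1+\gamma)^{-\FP(U)}.$$
\item\label{step:select} Set $U_0=\emptyset$. For $j=1,\dots,m$, draw $h_j\in H$ with probability proportional to $W_j(U_{j-1}\cup h_j)$, and set $U_j=U_{j-1}\cup h_j$.
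\item Output $\vec h=(h_1,\dots,h_m)$, which represents the hypothesis $U_m$.
\end{enumerate}
\end{algorithm}

We begin with accuracy. The last step of the proof is the counting argument of Occam's razor~\cite{BEHW}, which also underlies the generic learner of~\cite{KLNRS}.

\begin{claim}\label{claim:utility}
$\WC$ is an $(\alpha,\beta)$-PAC learner for $H^{\vee k}$ whenever the sample size satisfies $n\ge\frac{4}{\alpha\gamma}\left(m\ln|H|+\ln\frac1\beta\right)$.
\end{claim}

\begin{proof}
Let $c=c_1\cup\dots\cup c_k$ be the target, where $c_i\in H$, and fix a sample $S$ labeled by $c$. For any $U$, some $c_i$ contains at least a $1/k$ fraction of the positive examples outside $U$, and it contains no negative example. Bernoulli's inequality gives $(1+\gamma_j)^{1-1/k}\le1+\gamma_{j-1}$, and so
$$\sum_{h\in H}W_j(U\cup h)\;\ge\;W_j(U\cup c_i)\;\ge\;(1+\gamma_j)^{-(1-1/k)\FN(U)}(1+\gamma)^{-\FP(U)}\;\ge\;W_{j-1}(U).$$
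Therefore every sequence $\vec h\in H^m$ satisfies
\begin{equation}\label{eq:telescope}
\Pr[\text{the output is }\vec h\mid S]\;\le\;\prod_{j=1}^m\frac{W_j(U_j)}{W_{j-1}(U_{j-1})}\;=\;\frac{W_m(U_m)}{W_0(\emptyset)}\;\le\;e^{\alpha\gamma n/4}\cdot W_m(U_m),
\end{equation}
where the last step uses $W_0(\emptyset)\ge(1+\gamma_0)^{-n}$ and $\gamma_0\le e^{-m/k}\gamma\le\alpha\gamma/4$.

Now fix $\vec h$ with $\error_\DDD(c,U_m)>\alpha$, and let $S$ be random. Since $\gamma_m=\gamma$, the weight $W_m(U_m)$ is a product of $n$ independent factors, one per example. A factor is $1/(1+\gamma)$ if $U_m$ errs on its example, and is 1 otherwise. As $\gamma\le1$,
$$\E_S[W_m(U_m)]\le\left(1-\frac{\alpha\gamma}{1+\gamma}\right)^n\le e^{-\alpha\gamma n/2}.$$
By~\eqref{eq:telescope}, this $\vec h$ is output with probability at most $e^{-\alpha\gamma n/4}$. Summing over all such $\vec h$, the learner fails with probability at most $|H|^m e^{-\alpha\gamma n/4}\le\beta$.
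\end{proof}

\subsection{Privacy analysis of \texttt{WeightedCover}}

\begin{claim}\label{claim:privacy}
$\WC$ is $(\eps,\delta)$-differentially private.
\end{claim}

We first explain the idea. Let $r=1+\gamma$. As in~\cite{GLMRT}, an example stops mattering once it is covered. Until then, it changes the odds of being covered in the next iteration by a factor of at most $r$. Paying this factor in every iteration would be too costly. Instead, we note that a probability $1-p$ of remaining uncovered becomes at least $(1-p)^r$. A loss in the exponent does not accumulate, because a product of $r$th powers is the $r$th power of the product.\footnote{Gupta et al.~\cite{GLMRT} also use a backward induction, in the proof of their tail bound. Here the induction is applied directly to the output probabilities. Inequalities shaped like~\eqref{eq:power} are familiar from R\'enyi differential privacy~\cite{Mironov}.}

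\begin{proof}[Proof of Claim~\ref{claim:privacy}]
Fix a set $F$ of outputs. Let $S$ be any sample, and let $S'$ be obtained from it by inserting or deleting one example $(x,\sigma)$. For a prefix $\tau=(h_1,\dots,h_j)$, let $f(\tau)$ and $g(\tau)$ be the probabilities that the executions on $S$ and on $S'$, respectively, end in $F$ given that they begin with $\tau$. We show by backward induction on $j$ that
\begin{equation}\label{eq:power}
g(\tau)\ge f(\tau)^r/r^2,\qquad\text{where } r=1+\gamma.
\end{equation}

If $j=m$ then $g(\tau)=f(\tau)$, which implies~\eqref{eq:power}. The same equality holds if $x\in U_j$, because in each later iteration the example $(x,\sigma)$ contributes the same factor to the weights of all candidates.

Otherwise, consider the next choice $h=h_{j+1}$. Up to a common factor, passing from $S$ to $S'$ multiplies the weights of all candidates containing $x$ by one number $s\in[1/r,r]$, and leaves the other weights unchanged. (Here $s=(1+\gamma_{j+1})^{\pm1}$ if $\sigma=1$, and $s=r^{\pm1}$ if $\sigma=0$.) Hence the distribution of $h$ given $x\in h$ is the same in both executions, and so is its distribution given $x\notin h$. Moreover, if $p$ and $q$ are the probabilities that $x\in h$ under $S$ and $S'$, then
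$$q=\frac{sp}{1-p+sp}\ge\frac pr\qquad\text{and}\qquad 1-q=\frac{1-p}{1+(s-1)p}\ge(1-p)e^{-\gamma p}\ge(1-p)^r.$$
Let $A=\E[f(\tau,h)\mid x\in h]$ and $B=\E[f(\tau,h)\mid x\notin h]$, where an expectation given an impossible event is taken to be 0. Then $f(\tau)=pA+(1-p)B$. When $x\in h$ we have $g(\tau,h)=f(\tau,h)$, and when $x\notin h$ we apply the induction hypothesis and Jensen's inequality. This gives
$$g(\tau)\;\ge\;qA+(1-q)\frac{B^r}{r^2}\;\ge\;\frac{r\cdot pA+\big((1-p)B\big)^r}{r^2}\;\ge\;\frac{\big(pA+(1-p)B\big)^r}{r^2},$$
where the last step holds because $t\mapsto t^r$ is $r$-Lipschitz on $[0,1]$. This proves~\eqref{eq:power}.

Finally, let $P$ and $Q$ be the probabilities of $F$ on two neighboring samples. A replacement is a deletion followed by an insertion, so we apply~\eqref{eq:power} twice with the empty prefix. Using $\gamma\le1$,
$$Q\ge(P^r/r^2)^r/r^2=P^{r^2}r^{-2r-2}\ge P^{1+3\gamma}e^{-6\gamma}.$$
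Thus either $P\le\delta$, or $Q\ge\delta^{3\gamma}e^{-6\gamma}P\ge e^{-\eps}P$. In both cases $P\le e^\eps Q+\delta$.
\end{proof}

\subsection{Implementing the selection step}

The family $H$ may be too large to enumerate. However, the weight of a candidate depends only on which sample points it contains, so the following property is enough.

\begin{definition}
A family $H$ is {\em tractable} if for every sample it can be partitioned into {\em blocks} such that all members of a block contain the same sample points, and such that the following tasks take time polynomial in the bit length of the sample: listing the blocks with their sizes, and computing the $t$th member of a given block (in some fixed order) together with the sample points it contains.
\end{definition}

\begin{theorem}\label{thm:generic}
For every family $H$, algorithm $\WC$ is an $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for $H^{\vee k}$ with sample complexity
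$$O\left(\frac{\log(1/\delta)}{\alpha\eps}\left(k\log\frac1\alpha\,\log|H|+\log\frac1\beta\right)\right).$$
If $H$ is tractable, then the learner is efficient.
\end{theorem}

\begin{proof}
The first part follows from Claims~\ref{claim:utility} and~\ref{claim:privacy}. To implement a draw in Step~\ref{step:select}, choose a block with probability proportional to its size times the common weight of its members, and then choose a uniform member of that block. This produces exactly the required distribution on $H$, so the dependence of the blocks on the sample has no effect on privacy. The weights are rationals of polynomial bit length, so each of the two choices amounts to drawing a uniform integer of polynomial bit length.\footnote{With fair coins, rejection sampling does this exactly in expected polynomial time. For a worst-case bound, run the learner with $\beta/2$ and $\delta/2$, let $\zeta=\min\{\beta,\delta\}/8$, and return a fixed output if one of the $2m$ draws is rejected $\lceil\log_2(2m/\zeta)\rceil$ times. On every input this moves the output distribution by at most $\zeta$ in total variation. It therefore adds at most $\zeta$ to the failure probability and $(1+e^\eps)\zeta\le\delta/2$ to the additive privacy parameter.}
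\end{proof}

As a first application, let $\disj_{k,d}$ and $\conj_{k,d}$ be the classes of disjunctions and conjunctions of at most $k$ literals in $d$ Boolean variables.

\begin{theorem}
Each of $\disj_{k,d}$ and $\conj_{k,d}$ has an efficient $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity~\eqref{eq:bound}.
\end{theorem}

\begin{proof}
For disjunctions, let $H$ consist of the $2d$ literals and the empty set, each forming its own block. For conjunctions, flip the labels, learn a disjunction, and return its complement.
\end{proof}

\section{Halfplanes and Convex Polygons}\label{sec:halfplanes}

We next construct a tractable family of size $d^{O(1)}$ that represents all halfplanes on the grid. Let $M=2d^2$, and let $L_d$ be the family of sets
$$h_{a,b,z}=\{(x,y)\in X_d^2:\; ax+zMy\ge b\},$$
indexed by a sign $z\in\{\pm1\}$ and integers $|a|\le3d^3$ and $|b|\le5d^4$. Then $|L_d|=O(d^7)$. Note that on the grid, $ax+zMy$ is an integer of absolute value at most $3d^4+2d^3\le4d^4$.

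\begin{observation}\label{obs:round}
Every open or closed halfplane agrees on $X_d^2$ with a member of $L_d$.
\end{observation}

\begin{proof}
The grid is finite, so without changing any label we can shift the boundary off the grid points and then tilt it slightly. After scaling, we may thus assume that the halfplane is $ux+zMy\ge w$, with $z\in\{\pm1\}$ and $u$ irrational.

Sort the grid points by $ax+zMy$, viewing $a$ as a real parameter. Two points can tie only at the values $a=Mi/j$, for integers $|i|\le d$ and $1\le j\le d$. These values lie in $[-2d^3,2d^3]$, and distinct ones differ by at least $M/d^2=2$. Hence each of the open intervals into which they cut the real line contains an integer of absolute value at most $2d^3+1\le3d^3$. Take such an integer $a$ in the interval containing $u$. Then $a$ and $u$ induce the same strict order, and the grid points in the halfplane form a suffix of it. This suffix equals $h_{a,b,z}$, where $b$ is the least value of $ax+zMy$ on the suffix, or $b=5d^4$ if the suffix is empty.
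\end{proof}

\begin{claim}\label{claim:blocks}
The family $L_d$ is tractable.
\end{claim}

\begin{proof}
We treat each sign $z$ separately. Associate with the sample point $(x_i,y_i)$ the affine function $\ell_i(a)=ax_i+zMy_i$, so that $h_{a,b,z}$ contains this point iff $b\le\ell_i(a)$. Two distinct affine functions agree at most once. Cutting the range of $a$ at these crossings partitions it into $O(n^2)$ intervals of integers. For each such interval $I$, we can renumber the points so that $\ell_1\le\dots\le\ell_n$ throughout $I$. Put $\ell_0=-5d^4-1$ and $\ell_{n+1}=5d^4$, and for $0\le i\le n$ form the block
$$\{(a,b,z):\;a\in I,\;\;\ell_i(a)<b\le\ell_{i+1}(a)\},$$
discarding it if it is empty. These $O(n^3)$ blocks partition $L_d$, and the members of the displayed block contain exactly the sample points numbered $i+1,\dots,n$.

The size of this block is $\sum_{a\in I}(\ell_{i+1}(a)-\ell_i(a))$. This is an arithmetic series, so it and its partial sums have closed forms. Binary search on the partial sums finds the $t$th member in lexicographic order in $O(\log d)$ steps. All numbers involved have $O(\log d)$ bits.
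\end{proof}

This already handles $\ckgon$, the class of intersections of $k$ closed halfplanes.

\begin{theorem}
Over the domain $X_d^2$, the class $\ckgon$ has an efficient $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity~\eqref{eq:bound}.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:round}, the complement of the target in $X_d^2$ belongs to $L_d^{\vee k}$. Flip the labels, apply Theorem~\ref{thm:generic} with Claim~\ref{claim:blocks}, and complement the result.
\end{proof}

\section{Unions of Non-Convex Polygons}

To pass to general polygons, we use the standard fact that a simple polygon with $t$ edges is a union of $t-2$ closed triangles~\cite[Theorem~3.1]{BCKO}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be the family of sets $h\cap h'\cap h''$, indexed by the triples $(h,h',h'')\in L_d^3$. Then $\log|H|=O(\log d)$. By Observation~\ref{obs:round}, $H$ contains the empty set and the restriction to $X_d^2$ of every triangle. A concept in $\kuniongon$ is a union of at most $k$ triangles, so its restriction to $X_d^2$ belongs to $H^{\vee k}$.

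The family $H$ is tractable: take as its blocks the Cartesian products of three blocks from Claim~\ref{claim:blocks}. All members of such a product contain the same sample points, its size is the product of the three sizes, and its $t$th member in lexicographic order is found coordinate by coordinate. The result now follows from Theorem~\ref{thm:generic}.
\end{proof}

\begin{remark}
Halfplanes induce only $O(n^2)$ labelings of $n$ points. Merging the blocks of $L_d$ that induce the same labeling therefore leaves $O(n^6)$ blocks for $H$, matching the number of triples of regions examined in~\cite{KMMS}.
\end{remark}

\section{Conclusion and Future Work}

We showed that unions of polygons can be learned privately by repeating the exponential mechanism while raising the weight of the positive examples on a fixed schedule. The analysis in Section~\ref{sec:generic} uses no geometry, and applies to unions from any finite family. The factor $\log(1/\delta)$ enters only in the last step of the proof of Claim~\ref{claim:privacy}. For set cover, this factor can be removed by subsampling, which even gives pure differential privacy~\cite{GKKMS}. We do not know whether an equally simple efficient learner can achieve this in the presence of negative examples.

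\end{document}
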